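\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\usepackage[utf8]{inputenc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\hat}{\widehat}

\title{Kernel regression on individual sequences: linear regret, and the only jitter that removes it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Kernel regression on individual sequences}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study kernel (Nadaraya--Watson) and nearest neighbor regression on individual sequences, under the square loss. Gaillard and Baudin left open whether these methods admit deterministic regret bounds against Lipschitz functions. We show that they do not: their regret is linear, however the bandwidth or the number of neighbors is selected or aggregated from past data. We then let the kernel estimate be evaluated at a randomly displaced query, and we prove a dichotomy. If the displacement is drawn from the kernel itself, exponential weights over bandwidths attain the minimax rates, up to logarithms. For every other admissible law of displacement, the regret remains linear.
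\end{abstract}

\section{Introduction}

A forecaster receives covariables $x_t\in[0,1]^d$ one at a time and has to guess outcomes $y_t\in[0,1]$. Nothing is assumed about the sequence $(x_t,y_t)$. For $\alpha\in(0,1]$ and $L>0$, let $\mathcal H^\alpha_L$ be the class of functions $f:[0,1]^d\to[0,1]$ such that $|f(x)-f(x')|\le L\|x-x'\|^\alpha$. The regret of the predictions $\hat y_t$ is
\[
 R_T(\alpha,L)=\sum_{t=1}^T(y_t-\hat y_t)^2-\inf_{f\in\mathcal H^\alpha_L}\sum_{t=1}^T\bigl(y_t-f(x_t)\bigr)^2,\qquad R_T=R_T(1,1).
\]
Gaillard and Baudin~\cite{GB} proved that sublinear regret against Lipschitz functions of the recent past implies consistency for every bounded stationary ergodic time series. They obtained such regret bounds for a regression tree and for histograms. They also reported that they could not do so for the two other classical local averaging methods, nearest neighbors and kernel regression. The latter uses the estimate
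\begin{equation}\label{eq:NW}
 m_t^h(v)=\frac{\sum_{s<t}K\bigl((v-x_s)/h\bigr)\,y_s}{\sum_{s<t}K\bigl((v-x_s)/h\bigr)}\qquad(0/0=0),
\end{equation}
with kernel $K$ and bandwidth $h$, and predicts $m_t^h(x_t)$. This paper explains why no bound could be found, and what has to be changed to get one.

\medskip\noindent
{\bf Literature review.}
Histograms, kernels and nearest neighbors have parallel theories in stochastic settings. All three are universally consistent for i.i.d.\ data~\cite{GKKW}. Once their parameters are mixed by exponential weights, they are consistent for stationary ergodic processes~\cite{GL,BBGO,BP}, under a no-ties condition in the case of nearest neighbors. Kulkarni and Posner~\cite{KP} allow arbitrary covariables when the outcomes follow a well-specified model. Nearest neighbor rules can fail on dependent data when the target is merely measurable~\cite{Bl}.

For individual sequences, the local averaging forecasters of~\cite{HM,KC} are built on partitions and guarantee a regret of order $T^{d/(d+1)}$, up to logarithms. The minimax rates were found in~\cite{RS} and are attained by chaining algorithms~\cite{GG,LGW}. Regret bounds are also known for regression in reproducing kernel Hilbert spaces~\cite{Vo}, which is a different method from~\eqref{eq:NW}.

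\smallskip\noindent
{\bf Our approach.}
We embed kernel regression in a larger family. Given a probability law $J$ on $\R^d$, called the \emph{jitter}, the expert with bandwidth $h$ predicts
\[
 p_t^h=\int m_t^h(x_t+h\xi)\,J(\mathrm d\xi).
\]
Ordinary kernel regression is the case $J=\delta_0$. We write $J=K$ when $J$ has density $K$. This choice is the local constant version of the double smoothing of~\cite{HC,HH}, where it serves to obtain a symmetric smoother matrix and to reduce bias. The protocol is as follows.

\smallskip\noindent
For $t=1,2,\dots$\\
\hspace*{0.5cm}1. a law $\pi_t$ on bandwidths $h\in(0,\infty)$ is chosen, as a function of $(x_s,y_s)_{s<t}$;\\
\hspace*{0.5cm}2. the covariable $x_t$ is revealed;\\
\hspace*{0.5cm}3. the prediction is $\hat y_t=\int p_t^h\,\pi_t(\mathrm dh)$;\\
\hspace*{0.5cm}4. the outcome $y_t$ is revealed.

\smallskip\noindent
We call the rule of step~1 a \emph{tuning}. Deterministic bandwidth sequences, plug-in rules, cross-validation and exponential weights are all tunings.

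A kernel is \emph{regular} if it is a Lipschitz probability density on $\R^d$ with $K(x)+\|\nabla K(x)\|\le C(1+\|x\|)^{-d-3}$ almost everywhere. No symmetry or monotonicity is required. The Gaussian, Laplace, Epanechnikov and tricube kernels are regular. We also treat the \emph{moving window}, the uniform density on the closed unit ball. A jitter is \emph{admissible} if $\int K^{-\gamma}\dd J<\infty$ for some $\gamma\in(0,1]$, so that the displaced query still sees $x_t$. For a regular kernel, $J=K$ is admissible, and so is $\delta_0$ when $K(0)>0$.

\smallskip\noindent
{\bf Contributions.}
Our main result is Theorem~\ref{th:lower}: if $J\ne K$, every tuning has linear regret, in every dimension. Theorem~\ref{th:upper} shows that if $J=K$, exponential weights attain the minimax rates, up to logarithms. Thus, for a regular kernel and an admissible jitter,
\[
 \text{some tuning guarantees } R_T=o(T)\quad\Longleftrightarrow\quad J=K .
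\]
Theorem~\ref{th:nn} gives a linear lower bound for nearest neighbors. Section~\ref{sec:ergodic} returns to ergodic processes.

\section{The jittered kernel strategy}\label{sec:upper}

In this section $K$ is regular or is the moving window, $J=K$, and $\xi$ denotes a random vector with density $K$. We only use that $K$ is bounded, that $\E\|\xi\|^2<\infty$, and that $\int|K(x+w)-K(x)|\dd x\le V\|w\|$ for some $V$ and all $w$. Constants $C$ depend on $K,d,\alpha,L$ only.

\subsection{Competing with local constants}

The estimate~\eqref{eq:NW} at a \emph{fixed} point $v$ is a weighted version of follow-the-leader, whose regret is logarithmic for the square loss~\cite[Section~3.2]{CBL}. When $J=K$, round $t$ consults the point $v$ with the same weight with which it updates it. The local guarantees can then be integrated over $v$.

\begin{lemma}[One bandwidth]\label{lem:one}
For all $h\in(0,1]$ and all bounded Borel functions $g:\R^d\to\R$,
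\[
 \sum_{t=1}^T(y_t-p_t^h)^2\le\sum_{t=1}^T\E\bigl(y_t-g(x_t+h\xi)\bigr)^2+C\Bigl(h^{-d}\log(2+Th^d)+Th^2\Bigr).
\]
\end{lemma}

\begin{proof}
Let $w_t(v)=K((v-x_t)/h)$ and $W_t=\sum_{s\le t}w_s$. By Jensen's inequality,
\[
 (y_t-p_t^h)^2\le h^{-d}\int w_t(v)\bigl(y_t-m_t^h(v)\bigr)^2\dd v .
\]
Fix $v$ and discard the rounds where $w_t=0$. The quantity $\min_{c\in\R}\sum_{s\le t}w_s(y_s-c)^2$ increases at round $t$ by $w_t(1-w_t/W_t)(y_t-m_t^h)^2$. Therefore
\[
 \sum_t w_t(y_t-m_t^h)^2\le\sum_t w_t\bigl(y_t-g(v)\bigr)^2+\sum_t w_t^2/W_t .
\]
With $\bar K=\sup K$, we have $w_t/W_t\le2\bar K/(\bar K+W_t)$. The last sum is thus at most $2\bar K\log(1+W_T/\bar K)$, and it remains to integrate this against $h^{-d}\dd v$. Since $\int W_T\dd v=Th^d$, the ball $\|v\|\le2\sqrt d$ contributes at most $Ch^{-d}\log(2+Th^d)$, by concavity. Outside the ball we use the bound $2W_T$, which contributes at most $2T\,\mathbb P(h\|\xi\|\ge1)\le CTh^2$. \qed
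\end{proof}

\subsection{Mixing the bandwidths}

Let $h_j=4^{-j}$ for $j\ge0$. The \emph{jittered kernel strategy} uses $J=K$ and the tuning
\begin{equation}\label{eq:EW}
 \pi_t(\{h_j\})\ \propto\ \frac1{(j+1)(j+2)}\exp\Bigl(-\frac12\sum_{s<t}(y_s-p_s^{h_j})^2\Bigr).
\end{equation}
It is deterministic and does not depend on $T$, $\alpha$ or $L$.

\begin{theorem}\label{th:upper}
For all $\alpha\in(0,1]$, $L>0$, $T\ge3$ and all sequences, the jittered kernel strategy satisfies
\[
 R_T(\alpha,L)\le C\begin{cases}
 T^{\frac d{d+2\alpha}}(\log T)^{\frac{2\alpha}{d+2\alpha}}&\text{if }d<2\alpha,\\
 \sqrt T\,(\log T)^{3/2}&\text{if }d=2\alpha,\\
 T^{1-\alpha/d}&\text{if }d>2\alpha.\end{cases}
\]
\end{theorem}

\noindent
{\bf Comparison with other methods.}
These are the minimax exponents~\cite{RS}. For $d>2\alpha$ the order is exact. Indeed, take $T$ points of a regular grid and fair coin outcomes. Every forecaster loses at least $T/4$ in expectation, whereas some $f\in\mathcal H_L^\alpha$ takes the values $1/2\pm cT^{-\alpha/d}$ on the grid, with the signs of the outcomes. The rates are not new. The point is that a plain mixture of kernel estimates attains them. In dimension one, Baby and Wang~\cite{BW} had observed that competing with piecewise constant predictors can give optimal rates.

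\smallskip\noindent
{\bf Implementation.}
The integral defining $p_t^h$ may be replaced by $m_t^h(x_t+h\xi_t)$, with one fresh draw $\xi_t$ from $K$ per round. For a fixed sequence, the proofs then give the same bound in expectation. If $T$ is known, the $O(\log T)$ bandwidths $h_j\ge T^{-1/d}/4$ suffice.

\smallskip\noindent
{\bf Proofs.}
Define the commuting operators $A_jg(x)=\E\,g(x+h_j\xi)$. The next lemma is proved in Appendix~\ref{app:product}.

\begin{lemma}\label{lem:product}
For all $i\le j$ and all bounded Borel functions $g$, we have $\|(I-A_i)(I-A_{i+1})\cdots(I-A_j)g\|_\infty\le C\|g\|_\infty$.
\end{lemma}

\begin{proof}[of Theorem~\ref{th:upper}]
Let $f\in\mathcal H^\alpha_L$, extended to $\R^d$ by composing with the projection onto the cube. Let $j_0\le j_1$ be the smallest integers such that $h_{j_0}\le(\log T/T)^{1/(d+2\alpha)}$ and $h_{j_1}\le T^{-1/d}$. Sums over $j$ run from $j_0$ to $j_1$. Set
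\[
 D_j=h_j^{-d}\log(2+Th_j^d),\qquad\omega_j=\bigl(Th_j^{2\alpha}/D_j\bigr)^{1/2},\qquad\lambda_j=\omega_j\Big/\sum\nolimits_i\omega_i .
\]
The number $\omega_{j_0}$ lies between two positive constants. Moreover $\omega_{j+1}\le4^{-\alpha}\omega_j$, because $x/\log(2+x)$ is increasing. Hence $\omega_j/C\le\lambda_j\le C\omega_j$.

We now give each bandwidth its own comparator. Let
\[
 r_{j_0}=f-\sum_j\lambda_jA_jf,\qquad r_{j+1}=(I-A_j)r_j,\qquad g_j=f+r_j/\lambda_j .
\]
Then $\|r_{j_0}\|_\infty\le Ch_{j_0}^\alpha$. Also $r_{j_0}$ is $\alpha$-H\"older with constant $2L$, so that $\|(I-A_j)r_{j_0}\|_\infty\le Ch_j^\alpha$. By Lemma~\ref{lem:product}, $\|r_j\|_\infty\le Ch_j^\alpha$ for all $j_0\le j\le j_1+1$. The sum of the $A_jr_j=r_j-r_{j+1}$ telescopes, which gives $\sum_j\lambda_jA_jg_j=f-r_{j_1+1}$. Expanding the square around $f(x)$, we get for all $x$ and all $y\in[0,1]$
\begin{align*}
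 &\sum_j\lambda_j\E\bigl(y-g_j(x+h_j\xi)\bigr)^2-\bigl(y-f(x)\bigr)^2\\
 &\qquad=2\bigl(y-f(x)\bigr)r_{j_1+1}(x)+\sum_j\lambda_j\E\bigl(g_j(x+h_j\xi)-f(x)\bigr)^2\\
 &\qquad\le CT^{-\alpha/d}+C\sum_jh_j^{2\alpha}/\lambda_j .
\end{align*}
The square loss is $\frac12$-exp-concave on $[0,1]$. The cumulative loss of~\eqref{eq:EW} therefore exceeds that of expert $j$ by at most $4\log(j+2)$, see~\cite[Section~3.3]{CBL}. We apply Lemma~\ref{lem:one} to each pair $(h_j,g_j)$ and average with the weights $\lambda_j$:
\begin{align*}
 R_T(\alpha,L)&\le4\log(j_1+2)+CT^{1-\alpha/d}+C\sum_j\bigl(Th_j^{2\alpha}/\lambda_j+\lambda_jD_j\bigr)\\
 &\le4\log(j_1+2)+CT^{1-\alpha/d}+C\sqrt T\sum_jh_j^{\alpha-d/2}\sqrt{\log(2+Th_j^d)} .
\end{align*}
The last sum is of the order of its first term if $d<2\alpha$, and of its last term if $d>2\alpha$. It is $O((\log T)^{3/2})$ if $d=2\alpha$. Since $1-\alpha/d\le d/(d+2\alpha)$ for $d\le2\alpha$, the three bounds follow. \qed
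\end{proof}

\section{Linear regret for every other jitter}\label{sec:lower}

\begin{theorem}\label{th:lower}
Let $d\ge1$. Let $K$ be regular and $J\ne K$ be admissible, or let $K$ be the moving window and $J=\delta_0$. There exist $c>0$ and $T_0$ such that, for every tuning,
\begin{itemize}
\item[(i)] for every $T\ge T_0$, some sequence gives $R_T\ge cT$;
\item[(ii)] some infinite sequence gives $\limsup_TR_T/T\ge c$.
\end{itemize}
The same sequences serve for all tunings in which $\pi_t$ is a fixed law. In particular, they defeat the best bandwidth in hindsight.
\end{theorem}

Here is the mechanism. Take a finite set of sites, each of which has already shown the outcome $0$ a large number $b$ of times. Visit every site once more, now with outcome $1$. Compared with always predicting $0$, the best constant gains about $1/b$ per site. A local average gains about $2u/b$, where $u$ is the share of its weight that falls on the sites already revisited. It thus needs $u\ge1/2$ on average. If its weights are not symmetric, some order of visit violates this requirement. It is classical that asymmetry makes a linear smoother inadmissible~\cite{Co}. The work here is to obtain a fixed deficit for all bandwidths and at almost all times simultaneously.

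\subsection{Unbalanced configurations}

For points $z_0,\dots,z_{q-1}\in\R^d$, the weight given to $z_j$ by a query at $z_i$ is
\[
 a_{ij}(h)=\int\frac{K\bigl(\xi+(z_i-z_j)/h\bigr)}{\sum_lK\bigl(\xi+(z_i-z_l)/h\bigr)}\,J(\mathrm d\xi).
\]
We measure the asymmetry of these weights by
\[
 \psi(h)=\frac1{2q}\sum_{j<i}\bigl(a_{ij}(h)-a_{ji}(h)\bigr).
\]
If $J=K$, then $a_{ij}=a_{ji}$. In all other cases, some asymmetry survives averaging over the scales.

\begin{lemma}[Rigidity]\label{lem:rigid}
Under the assumptions of Theorem~\ref{th:lower}, there are distinct points $z_0,\dots,z_{q-1}$ such that $\int_0^\infty\psi(h)\dd h/h$ converges absolutely and is negative.
\end{lemma}

For the moving window, take $(z_0,z_1,z_2)=(-w,w,0)$ with $\|w\|=1$. Then $\psi=-1/18$ on $[1,2)$ and $\psi=0$ elsewhere. Regular kernels are treated in Appendix~\ref{app:rigid}.

\subsection{Sweeping a Cantor set}

A \emph{track} is a finite sequence of points, called \emph{sites}. Consider tracks of equal length whose sites are all distinct, and let $S$ be the set of all their sites. If $x\in S$ has index $i$ on its track, let $V(x)$ be the set of the other sites of index at most $i$, on any track. Let $E$ be a finite multiset of points. It stands for earlier observations and is only needed for~(ii). Define the share
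\[
 u_h(x)=\int\min\Biggl\{1,\frac{\bigl(\sum_{z\in V(x)}+\sum_{z\in E}\bigr)K\bigl(\xi+(x-z)/h\bigr)}{\sum_{z\in S}K\bigl(\xi+(x-z)/h\bigr)}\Biggr\}J(\mathrm d\xi).
\]
The tracks will be grouped into \emph{types}. We write $\bar u_h(\nu,i)$ for the largest value of $u_h$ at the sites of index $i$ on the tracks of type $\nu$.

\begin{lemma}[Sweep]\label{lem:sweep}
Under the assumptions of Theorem~\ref{th:lower}, there are $\kappa\in(0,1/10]$ and integers $q\ge2$, $Q\ge1$ such that, for every $B\ge1$, some $h_0>0$ has the following property. For every $E$ and every large enough $n$, there are tracks of length $q^n$ in $[0,1/4]^d$, forming $Q$ types of $B$ tracks each, such that all but at most $\kappa q^n$ indices $i$ satisfy
\begin{equation}\label{eq:sweep}
 \frac1Q\sum_\nu\bar u_h(\nu,i)\le\frac12-5\kappa\qquad\text{for all }h\le h_0 .
\end{equation}
\end{lemma}

Each track runs through a Cantor set built on the configuration of Lemma~\ref{lem:rigid}. The types differ by a dilation, which averages over scales, and by a starting point, which averages over time. The proof is in Appendix~\ref{app:sweep}.

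\subsection{The bad sequence}

Lemma~\ref{lem:sweep} handles the small bandwidths. Two extra points will penalize the large ones.

\begin{proof}[of Theorem~\ref{th:lower}]
We use outcomes in $[-1,1]$. The map $y\mapsto(1+y)/2$ brings them back to $[0,1]$ and divides the losses by $4$. It commutes with~\eqref{eq:NW} when the denominator is positive, which holds for $J$-almost every $\xi$ as soon as $x_t$ has been seen before. In the other rounds we only use that losses are nonnegative.

\smallskip\noindent
\textbf{Constants.}
Take $\kappa,q,Q$ from Lemma~\ref{lem:sweep}, then an integer $B\ge16/\kappa^2$, then the corresponding $h_0$. Let $v_1=(1,\dots,1)$ and $v_0=(1-\sigma,1,\dots,1)$, where $\sigma\in(0,1/4]$ is so small that
\begin{equation}\label{eq:third}
 \int\frac{K\bigl(\xi+(v_1-v_0)/h\bigr)}{K\bigl(\xi+(v_1-v_0)/h\bigr)+K(\xi)}\,J(\mathrm d\xi)\ge\frac13\qquad\text{for all }h>h_0 .
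\end{equation}
This is possible because the integral tends to $1/2$ as $\sigma/h\to0$. Finally take an integer $b\ge10/(\kappa\sigma^2)$. None of these numbers depends on $n$.

\smallskip\noindent
\textbf{One block.}
Take the tracks of Lemma~\ref{lem:sweep} for $E=\emptyset$, and let $N=QBq^n$ be the number of sites. A block has $(b+5)N$ rounds, in two phases.
\begin{itemize}
\item[1.] Each site is shown $b$ times with outcome $0$. The point $v_0$ is shown $2N$ times with outcome $0$, and $v_1$ is shown $N$ times with outcome $-\sigma$.
\item[2.] For $i=0,\dots,q^n-1$, stage $i$ consists of $2QB$ rounds in a fresh uniformly random order: the $QB$ sites of index $i$ with outcome $1$, and $QB$ copies of $v_1$ with outcome $-\sigma$.
\end{itemize}
Let $f=1/(b+1)$ on $[0,1/4]^d$, $f(v_0)=0$ and $f(v_1)=-\sigma$. This function is $1$-Lipschitz, so it extends to a $1$-Lipschitz function from $[0,1]^d$ to $[-1,1]$. Its loss on the block is
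\begin{equation}\label{eq:comp}
 N\frac b{b+1}\le N\Bigl(1-\frac1b+\frac1{b^2}\Bigr).
\end{equation}

\smallskip\noindent
\textbf{Loss of the forecaster.}
Consider a round $t$ of stage $i$, and let $\theta_t=\pi_t((h_0,\infty))$.

Suppose that $x_t$ is a site of type $\nu$. Every site carries $b$ outcomes $0$, and the only positive outcomes so far lie in $V(x_t)$. Hence $p_t^h\le u_h(x_t)/b$ for every $h$, and
\[
 (1-\hat y_t)^2\ge1-2\hat y_t\ge1+\frac{Z_t}b,\qquad\text{where }Z_t=-2\int\bar u_h(\nu,i)\,\pi_t(\mathrm dh).
\]

Suppose that $x_t=v_1$. All outcomes observed elsewhere are nonnegative, and $v_0$ has been seen at least as often as $v_1$. Hence $p_t^h+\sigma\ge0$ for every $h$, and $p_t^h+\sigma\ge\sigma/3$ for $h>h_0$ by~\eqref{eq:third}. Thus
\[
 (\hat y_t+\sigma)^2\ge\frac{\theta_t^2\sigma^2}9\ge\frac{Z_t}b-\frac9{b^2\sigma^2},\qquad\text{where }Z_t=2\theta_t .
\]

Together with~\eqref{eq:comp}, these bounds show that the regret against $f$ on the block is at least
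\begin{equation}\label{eq:block}
 \frac1b\Bigl(N+\sum_tZ_t\Bigr)-\frac{10N}{b^2\sigma^2}\ \ge\ \frac1b\Bigl(N-\kappa N+\sum_tZ_t\Bigr),
\end{equation}
where $t$ runs over the $2N$ rounds of the second phase.

\smallskip\noindent
\textbf{Averaging over the order.}
We have $|Z_t|\le2$. Given $\pi_t$ and the stage, $Z_t$ depends only on the category of the round, which is either one of the $Q$ types or $v_1$. In a full stage, these categories have frequencies $1/(2Q)$ and $1/2$. If the stage satisfies~\eqref{eq:sweep}, the mean of $Z_t$ under these frequencies is at least
\begin{equation}\label{eq:ideal}
 \theta_t-\Bigl[(1-\theta_t)\Bigl(\frac12-5\kappa\Bigr)+\theta_t\Bigr]\ge-\frac12+5\kappa .
\end{equation}
Given the past, $\pi_t$ is fixed, and the category is drawn according to the frequencies among the $j$ rounds that remain in the stage. These rounds form a uniform sample without replacement. The expected $\ell_1$ distance between their frequencies and those of the full stage is therefore at most $\sqrt{(Q+1)/j}$. The average of this bound over $j=1,\dots,2QB$ is at most $2/\sqrt B\le\kappa/2$. So the average of $\E Z_t$ over such a stage is at least $-1/2+4\kappa$.

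The other stages make up a fraction at most $\kappa$, and $Z_t\ge-2$ there. Hence $\E\sum_tZ_t\ge2N(-1/2+2\kappa)$. By~\eqref{eq:block}, some choice of the orders gives a regret of at least $3\kappa N/b$. If $\pi_t$ is a fixed law, then~\eqref{eq:ideal} bounds the actual average over a stage, and every order works.

\smallskip\noindent
\textbf{Conclusion.}
For (i), take the largest $n$ such that $(b+5)N\le T$. Complete the sequence with copies of $(v_0,0)$, on which $f$ loses nothing. Since $(b+5)N\ge T/q$, statement~(i) holds with $c=\kappa/(2qb(b+5))$.

For (ii), concatenate blocks. If $t_0$ rounds have been played, let $E$ be the multiset of the covariables that received the outcome $1$, and take the tracks of Lemma~\ref{lem:sweep} for this $E$. Every earlier outcome $1$ came with $b$ outcomes $0$ at the same point, so $p_t^h\le u_h(x_t)/b$ still holds. The bounds at $v_1$ and the comparator $f$ are unchanged. We can thus order the new block so that the total regret at time $t_0+(b+5)N$ is at least $3\kappa N/b-4t_0$. Choosing each $n$ large enough gives~(ii). \qed
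\end{proof}

\section{Nearest neighbors}

Let now $p_t^k$ be the mean outcome of the $\min\{k,t-1\}$ past covariables closest to $x_t$, with ties broken arbitrarily. A tuning chooses from the past a law $\pi_t$ on $k\ge1$, and $\hat y_t=\sum_k\pi_t(k)p_t^k$. Here the counterexample is much simpler.

\begin{theorem}\label{th:nn}
For every $d\ge1$, every $T\ge9$ and every tuning of the nearest neighbor experts, some sequence with outcomes in $\{0,1\}$ gives $R_T\ge\lfloor T/9\rfloor/52$.
\end{theorem}

\begin{proof}
We work on the first coordinate axis. Let $m=\lfloor T/9\rfloor$. The first $8m$ observations are $(0,0)$. In each of the next $m$ rounds, $y_t=1$, and a fair coin decides whether $x_t=3^{-t}$ or $x_t=1$. Any remaining observations are $(1,1)$.

Consider one of the $m$ random rounds, and let $\theta=\pi_t(k>8m)$. For $k>8m$ we have $p_t^k\le1/8$. If $x_t=3^{-t}$, the origin is strictly closer than every other past covariable, so that $p_t^k=0$ for $k\le8m$. The conditional expected loss is therefore at least
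\[
 \frac12\Bigl(1-\frac\theta8\Bigr)^2+\frac12\Bigl(\frac{7\theta}8\Bigr)^2\ge\frac{49}{100}.
\]
The expected total loss of $f(x)=(1+16x)/17$ is at most $8m/17^2+(m/2)(16/17)^2=8m/17$. We conclude with $49/100-8/17\ge1/52$. \qed
\end{proof}

\section{Convergence to $L^\star$}\label{sec:ergodic}

Let $(Y_t)_{t\in\mathbb Z}$ be stationary and ergodic with values in $[0,1]$, and let $L^\star=\E\bigl(Y_0-\E[Y_0\mid Y_{-\infty}^{-1}]\bigr)^2$. We use two known facts about the average square loss of a strategy. Its lower limit is almost surely at least $L^\star$~\cite{Al}. Its upper limit is almost surely at most $L^\star$ if, for all $d$ and $L$, the strategy has regret at most $o(T)$ against the $L$-Lipschitz functions of the last $d$ outcomes~\cite[Theorem~3]{GB}. (The regularity assumed there holds for every Borel law on $[0,1]^d$.)

Choose a regular kernel in each dimension $d$. Let expert $(d,j)$ be the expert of Section~\ref{sec:upper} with bandwidth $h_j$ and covariable $Y_{t-d}^{t-1}$, where unobserved coordinates are set to $0$. Mix all these experts as in~\eqref{eq:EW}, with prior weights $1/\bigl(d(d+1)(j+1)(j+2)\bigr)$.

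\begin{corollary}
This strategy satisfies $\frac1T\sum_{t\le T}(Y_t-\hat Y_t)^2\to L^\star$ almost surely. If moreover $\E[Y_0\mid Y_{-\infty}^{-1}]=f(Y_{-d}^{-1})$ for some $d$ and some $f\in\mathcal H^\alpha_L$, then for $T\ge3$, without any mixing assumption,
\[
 \frac1T\sum_{t=1}^T\E(Y_t-\hat Y_t)^2\le L^\star+C\Bigl(\frac{\log T}T\Bigr)^{\frac{2\alpha}{d+2\alpha}} .
\]
\end{corollary}

\begin{proof}
For each $d$, the bound of Theorem~\ref{th:upper} holds with the additional term $d+4\log(d+1)$. This gives the first claim. For the second, apply Lemma~\ref{lem:one} with $g=f$, extended as before, and $h=h_{j_0}$. For $t>d$ we have $\E\bigl(Y_t-f(Y_{t-d}^{t-1}+h\xi)\bigr)^2\le L^\star+Ch^{2\alpha}$, and the bound follows. \qed
\end{proof}

\noindent
{\bf Scope of the lower bounds.}
Theorems~\ref{th:lower} and~\ref{th:nn} concern exogenous covariables in a fixed dimension, which is the setting where the question was raised in~\cite{GB}. They do not decide whether the unjittered strategies of~\cite{BBGO}, which also mix over all lengths of the past, have sublinear regret. Nor do they cover tunings that look at $x_t$ before choosing $h$ or $k$. The constant $c$ of Theorem~\ref{th:lower} is very small, and we have not tried to estimate it.

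\begin{thebibliography}{99}
\bibitem{Al} P.~Algoet. The strong law of large numbers for sequential decisions under uncertainty. \emph{IEEE Trans. Inform. Theory}, 40, 1994.
\bibitem{BW} D.~Baby and Y.-X.~Wang. Optimal dynamic regret in exp-concave online learning. \emph{COLT}, 2021.
\bibitem{BBGO} G.~Biau, K.~Bleakley, L.~Gy\"orfi and G.~Ottucs\'ak. Nonparametric sequential prediction of time series. \emph{J. Nonparametr. Stat.}, 22, 2010.
\bibitem{BP} G.~Biau and B.~Patra. Sequential quantile prediction of time series. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\bibitem{Bl} M.~Blanchard. Universal online learning: an optimistically universal learning rule. \emph{COLT}, 2022.
\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{Co} A.~Cohen. All admissible linear estimates of the mean vector. \emph{Ann. Math. Statist.}, 37, 1966.
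\bibitem{GB} P.~Gaillard and P.~Baudin. A consistent deterministic regression tree for non-parametric prediction of time series. arXiv preprint, 2014.
\bibitem{GG} P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. \emph{COLT}, 2015.
\bibitem{GKKW} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{GL} L.~Gy\"orfi and G.~Lugosi. Strategies for sequential prediction of stationary time series. In \emph{Modeling Uncertainty}. Kluwer, 2002.
\bibitem{HM} E.~Hazan and N.~Megiddo. Online learning with prior knowledge. \emph{COLT}, 2007.
\bibitem{HH} H.~He and L.-S.~Huang. Double-smoothing for bias reduction in local linear regression. \emph{J. Statist. Plann. Inference}, 139, 2009.
\bibitem{HC} L.-S.~Huang and J.~Chen. Analysis of variance, coefficient of determination and $F$-test for local polynomial regression. \emph{Ann. Statist.}, 36, 2008.
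\bibitem{Ke} A.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{KP} S.~Kulkarni and S.~Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. \emph{IEEE Trans. Inform. Theory}, 41, 1995.
\bibitem{KC} I.~Kuzborskij and N.~Cesa-Bianchi. Locally-adaptive nonparametric online learning. \emph{NeurIPS}, 2020.
\bibitem{LGW} P.~Liautaud, P.~Gaillard and O.~Wintenberger. Minimax-optimal and locally-adaptive online nonparametric regression. \emph{ALT}, 2025.
\bibitem{RS} A.~Rakhlin and K.~Sridharan. Online nonparametric regression. \emph{COLT}, 2014.
\bibitem{Vo} V.~Vovk. On-line regression competitive with reproducing kernel Hilbert spaces. arXiv:cs/0511058, 2005.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large Additional Material}\end{center}

\section{Proof of Lemma~\ref{lem:product}}\label{app:product}

Fix $i$ and assume $\|g\|_\infty\le1$. Let $\phi_j=g-(I-A_i)\cdots(I-A_j)g$ and $\phi_{i-1}=0$. Then
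\[
 \phi_j=A_jg+(I-A_j)\phi_{j-1}.
\]
The function $A_jg$ is $(V/h_j)$-Lipschitz, and $I-A_j$ at most doubles Lipschitz constants. Since $h_{j-1}=4h_j$, an induction shows that $\phi_j$ is $(2V/h_j)$-Lipschitz. The same identity then gives
\[
 \|\phi_j\|_\infty\le1+\frac{2V}{h_{j-1}}\,h_j\,\E\|\xi\|=1+\frac V2\,\E\|\xi\| .
\]
The norm in the lemma is $\|g-\phi_j\|_\infty\le1+\|\phi_j\|_\infty$. \qed

\section{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

Let $K$ be regular. Admissibility and the bound $K(\xi)\le C/\|\xi\|$ give, for all $\eta>0$,
\begin{equation}\label{eq:adm}
 \int\min\{1,\eta/K(\xi)\}\,J(\mathrm d\xi)\le C\eta^\gamma,\qquad J\bigl(\|\xi\|>1/\eta\bigr)\le C\eta^\gamma .
\end{equation}

\noindent
{\bf Step 1: reduction to pairs.}
The denominator in $a_{ij}$ is at least $K(\xi)$, and each of its terms is within $C/h$ of $K(\xi)$. If $z_i\ne z_j$ and $\|\xi\|\le\|z_i-z_j\|/(2h)$, the numerator is at most $Ch$. By~\eqref{eq:adm},
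\begin{equation}\label{eq:tails}
 |a_{ij}(h)-1/q|\le Ch^{-\gamma}\qquad\text{and}\qquad a_{ij}(h)\le Ch^\gamma,
\end{equation}
locally uniformly over the tuples such that $z_i\ne z_j$. On this set of tuples, the integral
\[
 F_{ij}=\int_0^\infty\bigl(a_{ij}(h)-a_{ji}(h)\bigr)\frac{\mathrm dh}h
\]
thus converges absolutely, and it is continuous by dominated convergence.

Assume that $\sum_{j<i}F_{ij}\ge0$ for every tuple of distinct points. We have to show that $J=K$. Reversing a tuple changes the sign of the sum, so the sum is always zero. Exchanging two consecutive points changes the sign of a single term, so every term is zero. By continuity, $F_{ij}=0$ for every tuple with $z_i\ne z_j$, even if it has repeated points.

\medskip\noindent
{\bf Step 2: two measures on the set of windows.}
Fix $x\ne x'$ in $\R^d$. On $\R^d\times(0,\infty)$, define $k_z(v,h)=K((v-z)/h)$. Let $J_x$ be the image of $J(\mathrm d\xi)\dd h/h$ under $(\xi,h)\mapsto(x+h\xi,h)$. Both $J_x$ and $J_{x'}$ are carried by the open set $G=\{k_x+k_{x'}>0\}$. On $G$, put
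\[
 r_z=\frac{k_z}{k_x+k_{x'}},\qquad\rho_z=r_z-\frac12,\qquad\mu=r_{x'}J_x,\qquad\mu'=r_xJ_{x'} .
\]
By the second bound in~\eqref{eq:tails}, $\mu$ and $\mu'$ are finite on $\{h\le H\}$ for every $H$. The argument for the first bound then shows that
\begin{equation}\label{eq:levy}
 \int\min\{1,|\rho_z|\}\dd(\mu+\mu')<\infty\qquad\text{for every }z .
\end{equation}

Let $(t_z)$ be a finitely supported family of nonnegative rationals. Set $\Gamma=\sum_zt_zr_z$ and $\bar\Gamma=\sum_zt_z/2$. Take a tuple made of $n$ copies of $x$, $n$ copies of $x'$, and $nt_z$ further copies of each $z$, where $n$ is a common denominator. For a copy of $x$ and a copy of $x'$, the identity $F_{ij}=0$ reads
\[
 \lim_{H\to\infty}\int_{\{h\le H\}}\frac{\mathrm d(\mu-\mu')}{1+\Gamma}=0 .
\]
We subtract $1/(1+\bar\Gamma)$ times the same identity for $t=0$, and get
\begin{equation}\label{eq:stieltjes}
 \int\Bigl(\frac1{1+\Gamma}-\frac1{1+\bar\Gamma}\Bigr)\dd(\mu-\mu')=0 .
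\end{equation}
The integrand is $(\mu+\mu')$-integrable by~\eqref{eq:levy}. By dominated convergence, \eqref{eq:stieltjes} extends to all real $t_z\ge0$.

\medskip\noindent
{\bf Step 3: the two measures coincide.}
By~\eqref{eq:levy}, the function $\Phi(s)=\int(e^{-s\Gamma}-e^{-s\bar\Gamma})\dd(\mu-\mu')$ is continuous on $[0,\infty)$, and the corresponding absolute integral is $O(1+s)$. Its Laplace transform vanishes at every $\lambda>0$, by Fubini's theorem and~\eqref{eq:stieltjes} applied to $t/\lambda$. Hence $\Phi(1)=0$, that is,
\[
 \int\Bigl(e^{-\sum_zt_z\rho_z}-1\Bigr)\dd(\mu-\mu')=0 .
\]
Fix $w\in\mathbb Q^d$. We write this identity again with $t_w$ increased by $1$, and subtract. This gives
\[
 \int e^{-\sum_zt_z\rho_z}\dd\chi_w=0,\qquad\text{where }\chi_w=(e^{-\rho_w}-1)(\mu-\mu').
\]
The signed measure $\chi_w$ is finite, by~\eqref{eq:levy} and because $\rho_w\ge-1/2$. By uniqueness of multivariate Laplace transforms, it vanishes on the $\sigma$-field generated by $(r_z)_{z\in\mathbb Q^d}$.

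These functions separate the points of $G$. Indeed, by continuity and normalization, they determine the density $z\mapsto h^{-d}K((v-z)/h)$. Its maximum determines $h$, and its mean then determines $v$. A countable separating family of Borel functions on a Polish space generates the Borel $\sigma$-field (Lusin--Souslin theorem, see~\cite[Section~15]{Ke}). Therefore $\chi_w=0$, and $\mu=\mu'$ on $\{r_w\ne1/2\}$. These sets cover $G$, since $r_w\to0$ pointwise as $\|w\|\to\infty$. Thus $\mu=\mu'$, which means that $k_{x'}J_x=k_xJ_{x'}$.

\medskip\noindent
{\bf Step 4: conclusion.}
Take $x=0$, and let $\varphi$ be bounded and continuous on $\R^d$. For almost every $h$,
\[
 \int\varphi(h\xi)\,K(\xi-x'/h)\,J(\mathrm d\xi)=\int\varphi(x'+h\xi)\,K(\xi+x'/h)\,J(\mathrm d\xi).
\]
Both sides are continuous in $h$, so they agree at $h=1$. Integrating this equality over $x'\in\R^d\setminus\{0\}$ gives $\int\varphi\dd J=\int\varphi(v)K(v)\dd v$. Hence $J=K$. \qed

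\section{Proof of Lemma~\ref{lem:sweep}}\label{app:sweep}

We first treat a regular kernel. Let $z_0,\dots,z_{q-1}$ be given by Lemma~\ref{lem:rigid}, and let $c_0$ be half their smallest mutual distance. Constants $C$ depend only on $K$, $J$ and these points. The parameters are a large number $\Lambda\ge2q$ and two integers $P$ and $M$, with $M$ prime to $q$. They are fixed in Step~4, independently of $B$, $E$ and $n$. We write $\epsilon=\Lambda^{-1/2}$, and $\{\cdot\}$ for the fractional part.

We build the tracks in a bounded subset of $\R^d$ that does not depend on $n$ or $E$. A fixed homothety then sends them into $[0,1/4]^d$. This only rescales $h_0$ and moves $E$.

\medskip\noindent
{\bf Step 1: the tracks.}
The types are the $Q=PM$ pairs $(r,k)$ with $0\le r<P$ and $0\le k<M$. Each track has an origin $o$. If its type is $(r,k)$, its site of index $i\in\{0,\dots,q^n-1\}$ is
\[
 o+\Lambda^{r/P}\sum_{l=1}^n\Lambda^{-l}z_{e_l},
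\]
where $e_l=\lfloor q\{q^{l-1}\tau\}\rfloor$ are the base $q$ digits of $\tau=\{k/M+iq^{-n}\}$. As $i$ increases, the word $e_1\cdots e_n$ runs cyclically through all words in lexicographic order. For large $\Lambda$, two sites of the track whose words first differ at position $l$ are at distance at least $c_0\Lambda^{r/P-l}$. We choose the origins so that distinct tracks are at distance at least $1$, for all $n$.

Call an index $i$ \emph{exceptional} if $i>(1-\kappa/2)q^n$, or if some site of index $i$ is within $\Lambda^{-n/2}$ of $E$. A ball of radius $\Lambda^{-n/2}$ contains $O(q^{n/2})$ sites of each track. For large $n$, there are thus at most $\kappa q^n$ exceptional indices.

Fix a non-exceptional $i$, a bandwidth $h\le h_0$, and a site $x$ of index $i$ and type $(r,k)$. Write
\[
 h=\Lambda^{r/P-l}s,\quad\text{with }l\in\mathbb Z\text{ and }s\in[\epsilon,1/\epsilon),\qquad m=\max\{1,q^{n-l}\}.
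\]
By taking $h_0$ small, we make $l$ as large as we wish. The \emph{weight} of a point $z$ is $K(\xi+(x-z)/h)$. We may restrict attention to $\|\xi\|\le c_0/(2\epsilon)$, because the other values of $\xi$ contribute at most $C\epsilon^\gamma$ to $u_h(x)$, by~\eqref{eq:adm}.

\medskip\noindent
{\bf Step 2: remote points.}
Using $K(\cdot)\le C/\|\cdot\|$, we show that the following points have total weight at most $C\epsilon m$.
\begin{itemize}
\item \emph{The sites of the same track whose word first differs from that of $x$ at a position $l'<l$.} For each $l'$ there are at most $q^{l-l'+1}m$ of them, and they satisfy $\|x-z\|/h\ge c_0\Lambda^{l-l'-1}/\epsilon$. Each has weight at most $C\epsilon\Lambda^{-(l-l'-1)}$. Since $\Lambda\ge2q$, the total is at most $C\epsilon m$.
\item \emph{The sites of the other tracks.} There are at most $QBq^lm$ of them, and they satisfy $\|x-z\|/h\ge\Lambda^{l-1}\epsilon$. Their total weight is at most $\epsilon m$ once $h_0$ is small enough.
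\item \emph{The points of $E$.} If $l\le3n/4$, then $m\ge q^{n/4}$. If $l>3n/4$, they satisfy $\|x-z\|/h\ge\Lambda^{n/4-1}\epsilon$. In both cases their total weight is at most $\epsilon m$ once $n$ is large enough.
\end{itemize}

\noindent
{\bf Step 3: the share of one site.}
For $\zeta\in[0,1)$ and $e=\lfloor q\zeta\rfloor$, let
\[
 U_s(\zeta)=\sum_{j<e}a_{ej}(s)+\{q\zeta\}\,a_{ee}(s).
\]
We claim that
\begin{equation}\label{eq:share}
 u_h(x)\le U_s\bigl(\{q^{l-1}\tau\}\bigr)+C\epsilon^\gamma .
\end{equation}
If $l>n$, every point in the numerator of $u_h(x)$ is covered by Step~2, and the denominator is at least $K(\xi)$. So $u_h(x)\le C\epsilon^\gamma$ by~\eqref{eq:adm}.

Let $l\le n$ and $e=e_l$. The sites not covered by Step~2 lie on the track of $x$ and share its first $l-1$ digits. They form $q$ clusters of $m$ sites each, according to their $l$-th digit $j$. On cluster $j$, we have $\|(x-z)/h-(z_e-z_j)/s\|\le C/(\Lambda s)\le C\epsilon$. Since $K$ is Lipschitz,
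\begin{equation}\label{eq:lip}
 \bigl|K\bigl(\xi+(x-z)/h\bigr)-K_j\bigr|\le C\epsilon,\qquad\text{where }K_j=K\bigl(\xi+(z_e-z_j)/s\bigr).
\end{equation}
We may assume that $q^{1-l}\le\kappa/2$. A site of these clusters that follows $x$ in lexicographic order comes fewer than $q^{n-l+1}$ places after it. As $i\le(1-\kappa/2)q^n$, its index is larger than $i$, so it is not in $V(x)$. At most $m\{q^l\tau\}$ sites of cluster $e$ precede $x$.

After division by $m$, the numerator of $u_h(x)$ is therefore at most $\sum_{j<e}K_j+\{q^l\tau\}K_e+C\epsilon$, and the denominator is at least $\sum_jK_j-C\epsilon$. Since $\sum_jK_j\ge K_e=K(\xi)$, the integrand of $u_h(x)$ is at most
\[
 \frac{\sum_{j<e}K_j+\{q^l\tau\}K_e}{\sum_jK_j}+\min\Bigl\{1,\frac{C\epsilon}{K(\xi)}\Bigr\}.
\]
Integrating and using~\eqref{eq:adm} proves~\eqref{eq:share}. Its right-hand side is the same for all tracks of a type, so it also bounds $\bar u_h((r,k),i)$.

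\medskip\noindent
{\bf Step 4: averaging over the types.}
Because $\sum_ja_{ej}=1$, we have $\int_0^1U_s=1/2+\psi(s)$. Moreover, the total variation of $U_s$ on the circle $\R/\mathbb Z$ is at most $2q$.

Fix $r$, which fixes $l$ and $s$. Since $M$ is prime to $q$, the numbers $\{q^{l-1}\tau\}$ obtained for $0\le k<M$ are $M$ equally spaced points of the circle, whatever $i$ and $l$ are. The average of~\eqref{eq:share} over $k$ is therefore at most $1/2+\psi(s)+2q/M+C\epsilon^\gamma$.

As $r$ varies, $\log s$ runs through $P$ points with spacing $(\log\Lambda)/P$ in the interval $[\log\epsilon,-\log\epsilon)$, on which $\psi$ is uniformly continuous as a function of $\log s$. Hence
\[
 \frac1Q\sum_\nu\bar u_h(\nu,i)\le\frac12+\frac1{\log\Lambda}\int_\epsilon^{1/\epsilon}\psi(s)\frac{\mathrm ds}s+C\Lambda^{-\gamma/2}+o(1).
\]
For fixed $\Lambda$, the term $o(1)$ tends to $0$ as $P,M\to\infty$, uniformly in all other parameters. As $\Lambda\to\infty$, the integral tends to a negative limit by Lemma~\ref{lem:rigid}, whereas $\Lambda^{-\gamma/2}\log\Lambda\to0$. We can thus fix $\Lambda$, and then $P$ and $M$, so that the right-hand side is at most $1/2-5\kappa$ for some $\kappa\in(0,1/10]$.

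\medskip\noindent
{\bf The moving window.}
Here $J=\delta_0$, so~\eqref{eq:adm} holds with $\gamma=1$. The Lipschitz property was used only in~\eqref{eq:lip}. For the points $(-w,w,0)$ and large $\Lambda$, the left-hand side of~\eqref{eq:lip} is zero unless $s$ is within $C\epsilon$ of $1$ or $2$. For those values of $s$ we bound $u_h$ by $1$, which adds at most $C\epsilon+o(1)$ to the average in Step~4. Finally $\psi$ is a step function, so its Riemann sums still converge uniformly. \qed

\end{document}
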